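# How Far Do Stitched Walks Reach? Long-Range Thresholds for Refined Graph Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Refined Graph Random Features (GRFs++) stitch short random walks together in order to estimate graph kernels between distant nodes. We determine how many walks per node are needed for small *relative* error at distance $r$ in a bounded-degree graph. Regular GRFs need $e^{\Theta(r)}$. For the diffusion kernel, stitching reduces this to $O(r^{3/2})$ on every such graph. The exponent is sharp on every tree, and on a path the limit law at the threshold is given by the stochastic heat equation. For regularized Laplacian kernels, GRFs++ still need $e^{\Theta(r)}$ walks, whatever the graph, the stitching degree and the termination strategy. We trace this failure to the product form of the estimator and give a different unbiased weighting of the same walks, for which $O(r\log^2 r)$ walks suffice for both kernel families. No nonnegative stitching rule succeeds with $o(r)$.

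## 1. Introduction & Related Work

Kernels on the nodes of a graph, such as the diffusion kernel $\exp(\lambda\mathbf W)$ and the regularized Laplacian kernel $(\mathbf I-\mathbf W)^{-d}$, are used in clustering, interpolation and attention masking. *Graph Random Features* (GRFs) estimate them without bias from random walks (Choromanski, 2023; Reid et al., 2024). Two nodes receive a nonzero estimate only if their walks meet, which rarely happens when they are far apart. Choromanski et al. (2025) address this with GRFs++, which multiply $2l$ independent feature matrices, so that a long walk can be assembled from $2l$ pieces.

Existing guarantees do not say how far this mechanism reaches. The analysis of GRFs++ concerns the Frobenius error, as does the evaluation of later variants (Manenti et al., 2026). The concentration bound of Reid et al. (2025) concerns additive error. Kernel values at distance $r$ are exponentially small, so estimating them by zero costs almost nothing in either sense, and the additive bound certifies relative accuracy only with exponentially many walks. We therefore ask:

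> *How many walks per node does walk-stitching need to estimate a kernel value at distance $r$ to small relative error?*

For bounded-degree graphs and fixed accuracy, the answers are as follows.

| Mechanism | Kernel | Walks per node |
|---|---|---|
| Regular GRFs, or any fixed $l$ | either | $e^{\Theta(r)}$ on every graph |
| GRFs++, best $l$ | diffusion | $O(r^{3/2})$ on every graph, $\Omega(r^{3/2})$ on every tree |
| GRFs++, best $l$ | regularized Laplacian | $e^{\Theta(r)}$ on every graph |
| Heavy-tailed stitching (new) | either | $O(r\log^2r)$ on every graph |
| Any stitching rule | either | $\Omega(r)$ on every graph |

Our analysis treats an entry of a random matrix product as the partition function of a directed polymer, a classical point of view. The closest mathematical work is that of Arias-Castro et al. (2008) on detecting a path hidden in a noisy planar lattice. Our exponent $3/2$ is the counterpart of their Bayesian threshold, and our lower bound on trees adapts their strip test. The limit law is an instance of the intermediate disorder regime of Alberts et al. (2014), and we prove it with a theorem of Caravenna et al. (2017). The heavy-tailed rule borrows the idea of *unpredictable paths* (Benjamini et al., 1998; Häggström & Mossel, 1998). Unlike those lattice models, our setting involves arbitrary graphs, walks that revisit nodes, and pieces of unbounded length. Stitching is also an established way to *sample* long walks (Das Sarma et al., 2008; Kapralov et al., 2021), but the walks that matter here are exponentially unlikely ones.

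The remaining sections proceed as follows:

1. Sec. 2 recasts GRFs++ as one of a family of *stitching rules* and defines the heavy-tailed rule.
2. Sec. 3 states the results and explains where the thresholds come from.
3. Sec. 4 concludes. All proofs are in the Appendix.

## 2. Stitching rules

### 2.1 Preliminaries: GRFs++

Fix $\Delta\ge2$ and $0<w_0\le\rho$. Throughout, a *graph* is finite, connected and undirected, with degrees at most $\Delta$, edge weights at least $w_0$, and weighted adjacency matrix satisfying $\|\mathbf W\|_2\le\rho$. We consider kernels
$$\mathbf K=\sum_{k\ge0}\alpha_k\mathbf W^k,\qquad \alpha_0=1,\quad\alpha_k>0,\quad \rho\limsup_k\frac{\alpha_{k+1}}{\alpha_k}<1 .$$
This covers $\exp(\lambda\mathbf W)$ for every $\lambda>0$, and $(\mathbf I-\mathbf W)^{-d}$ for every $d>0$ when $\rho<1$. The last condition gives $C_0\geq 1$ and $\theta<1$ with
$$\alpha_{k+h}\,\rho^h\le C_0\,\theta^h\alpha_k\qquad(k,h\ge0).\tag{1}$$

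GRFs++ of degree $l$ use $n=2l$ independent *factors*. In each factor, $m$ independent simple random walkers start from every node, so the *budget* is $B=nm$ walks per node. A walker makes at least $p$ steps with probability $\tau(p)>0$. We call the termination strategy *standard* if $\tau(p)\ge\eta^p/p!$ for a fixed $\eta\in(0,1]$. Geometric and Poisson lengths are both standard.

Let $\gamma$ be a walk with $|\gamma|$ steps, and let $w(\gamma)$ be the product of its edge weights. Its *root* in factor $s$ is its first node if $s$ is odd and its last node if $s$ is even, because even factors are transposed. A walker *traces* $\gamma$ if it starts at the root and follows $\gamma$ to the other end. Let $\mathsf P_s(\gamma)$ be the probability that a given walker from the root does so, and put
$$\xi_s(\gamma)=\frac{\#\{\text{walkers of factor }s\text{ that trace }\gamma\}}{m\,\mathsf P_s(\gamma)} .$$
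Then $\mathbb E\,\xi_s(\gamma)=1$, and $\xi_s(\gamma)=1$ if $|\gamma|=0$.

The $s$-th factor is the matrix with entries $\sum_{\gamma:u\to v}f(|\gamma|)w(\gamma)\xi_s(\gamma)$, where the *modulation function* $f$ has $f(0)=1$ and $n$-fold convolution $\boldsymbol\alpha$. The estimator $\widehat{\mathbf K}$ is the product of the $n$ factors. Regular GRFs are the case $l=1$.

### 2.2 From modulation functions to stitching rules

#### 2.2.1 Cutting a walk into pieces

A vector $\mathbf p=(p_1,\dots,p_n)$ of nonnegative integers with sum $k$ cuts a walk $\omega$ of length $k$ into consecutive *pieces* $\omega^1,\dots,\omega^n$ of these lengths. Multiplying out the factors gives
$$\widehat{\mathbf K}(i,j)=\sum_{\omega:i\to j}\alpha_{|\omega|}w(\omega)\sum_{\mathbf p}\pi_{|\omega|}(\mathbf p)\prod_{s=1}^n\xi_s(\omega^s),\tag{2}$$
with $\pi_k(\mathbf p)=f(p_1)\cdots f(p_n)/\alpha_k$.

A **stitching rule** is any family of probability distributions $\pi_k$ on such vectors. Every rule makes (2) unbiased. GRFs++ define a rule whenever $f\ge0$, as happens for both of our main kernels:

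- For the diffusion kernel, $f(p)=(\lambda/n)^p/p!$. Hence $\pi_k$ is multinomial: $k$ balls are thrown uniformly into $n$ boxes.
- For the regularized Laplacian kernel, $f(p)=\binom{p+d/n-1}{p}$. Hence the balls are thrown with box probabilities drawn from $\mathrm{Dirichlet}(d/n,\dots,d/n)$.

#### 2.2.2 The heavy-tailed rule

Let $T_a$ be the sum of the first $a$ terms of an i.i.d. sequence with law
$$\nu(g)=\frac1{g(g+1)},\qquad g=1,2,\dots$$
If $T_k\le n$, assign step $a$ of the walk to factor $T_a$, for $a=1,\dots,k$. Otherwise assign the whole walk to factor $1$. This rule does not depend on the kernel and needs no de-convolution.

To evaluate it, let $\widehat{\mathbf W}_s(u,v)=\mathbf W(u,v)\,\xi_s(u\to v)$. Set $\mathbf U_{0,0}=\mathbf I$, $\mathbf U_{0,s}=0$ for $s\ge1$, and
$$\mathbf U_{k,s}=\Big(\sum_{0\le s'<s}\nu(s-s')\,\mathbf U_{k-1,s'}\Big)\widehat{\mathbf W}_s .$$
Then $\widehat{\mathbf K}=\sum_{k\le s\le n}\alpha_k\mathbf U_{k,s}+\mathbf F$, where $\mathbf F$ is the first factor built with modulation function $k\mapsto\alpha_k\mathbb P(T_k>n)$. Multiplying a row vector by $\widehat{\mathbf K}$ takes $O(n^2)$ sparse products, together with convolutions in $s$.

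## 3. Theoretical analysis

Fix nodes $i,j$ at graph distance $r\ge1$, and define
$$Z=\frac{\widehat{\mathbf K}(i,j)}{\mathbf K(i,j)},\qquad \mathrm{err}=\mathbb E|Z-1|=2-2\,\mathbb E\min(Z,1).$$
Thus $\mathrm{err}\to2$ means that $Z\to0$ in probability. Our lower bounds describe typical runs of the algorithm, and not merely its variance.

Constants $c,C>0$ depend only on $\Delta,w_0,\rho,\boldsymbol\alpha$ and, in upper bounds, on the termination strategy. They never depend on the number of nodes. In limits as $r\to\infty$, the graph may vary with $r$.

We begin with a bound that applies to every rule (proof in App. A.2).

**Theorem 3.1 (All rules).** *For every graph, kernel, stitching rule and termination strategy,*
$$\mathrm{err}\ge2-Ce^{-cr}\qquad\text{if }B\le cr\ \text{ or }\ n\log(Br)\le cr .$$
*In particular, a fixed degree $l$ requires exponentially many walks. For fixed $l$ and geometric termination, $m\geq e^{Cr}$ gives $\mathrm{err}\to0$.*

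For the diffusion kernel, a growing degree removes the exponential cost (proof in App. A.3).

**Theorem 3.2 (The $3/2$ law).** *Consider GRFs++ for $\exp(\lambda\mathbf W)$.*

*(a) On every graph, with standard termination and any integer $R$ with $r\le R\le n$,*
$$\mathrm{err}\le C\sqrt{R^{3/2}/B}+2e^{-R}.$$

*(b) On trees, if $B=o(r^{3/2})$, then $\mathrm{err}\to2$, for every choice of $l$, $m$ and termination strategy.*

The behavior at the threshold can be identified exactly. Let $\mathcal W$ be white noise on $\mathbb R^2$. Let $\varrho_{\mathbf t}(\mathbf y)$ be the joint density of a standard Brownian bridge at times $t_1<\dots<t_q$. Put
$$\mathcal Z_\beta=1+\sum_{q\ge1}\beta^q\int_{0<t_1<\dots<t_q<1}\int_{\mathbb R^q}\varrho_{\mathbf t}(\mathbf y)\prod_{u=1}^q\mathcal W(dt_u,dy_u).$$
This equals $\sqrt{2\pi}\,z(1,0)$, where $\partial_tz=\frac12\partial_y^2z+\beta z\mathcal W$ and $z(0,\cdot)=\delta_0$. Its logarithm follows the Kardar–Parisi–Zhang (KPZ) crossover law, which interpolates between the Gaussian and Tracy–Widom distributions (Amir et al., 2011). The next result is proved in App. A.4.

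**Theorem 3.3 (Limit law).** *Consider GRFs++ for $\exp(\lambda\mathbf W)$ on trees in which every node of the path from $i$ to $j$ has degree $D\ge2$. Fix $m$ and a standard termination strategy, and let $\sigma^2=(D/\tau(1)-1)/m$. If $\sigma^2r^{3/2}/n\to\beta^2\in(0,\infty)$, then $Z\to\mathcal Z_\beta$ in distribution.*

**Remark 3.4 (Grids).** Graphs with many geodesics can be easier than trees. Take a $D$-dimensional grid with equal weights, nodes $i,j$ that differ by $r/D$ in each coordinate, $n=r$, and standard termination. For the diffusion kernel, $\mathrm{err}\le C\sqrt{(\log r)/m}+C/r$ if $D=2$, and $\mathrm{err}\le C/\sqrt m+C/r$ if $D\ge3$ (proof in App. A.5). So the linear bound of Theorem 3.1 is attained.

For the regularized Laplacian kernel, no degree removes the exponential cost (proof in App. A.6).

**Theorem 3.5 (Failure of product rules).** *Consider $(\mathbf I-\mathbf W)^{-d}$ on any graph, with any termination strategy.*

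*(a) For every $l$ and $m$, GRFs++ satisfy*
$$\mathrm{err}\ge2-C\,\frac{\log(Br)}{r}.$$

*(b) Let the factors use arbitrary nonnegative modulation functions $f_1,\dots,f_n$ with convolution $\boldsymbol\alpha$. If $\log B=o(r/\log r)$, then $\mathrm{err}\to2$.*

The same walks succeed once they are weighted differently (proof in App. A.7).

**Theorem 3.6 (A near-optimal rule).** *For every graph, kernel and termination strategy, the heavy-tailed rule is unbiased and satisfies*
$$\mathrm{err}\le C\sqrt{\frac{\log n}{m}}+C\,\frac{r\log n}{n}.$$
*Hence any fixed accuracy is reached with $n=O(r\log r)$ and $m=O(\log r)$, so that $B=O(r\log^2r)$.*

### 3.1 Where the thresholds come from

Informally, a rule must meet two requirements.

First, *its pieces must be short*, because a walker is exponentially unlikely to trace a long piece of a route from $i$ to $j$. Multinomial pieces shrink as $n$ grows. Dirichlet pieces do not: the ranked box probabilities approach the Poisson–Dirichlet law (Kingman, 1975), so a few pieces contain most of the walk however large $n$ is.

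Second, *two independent cuttings must seldom rely on the same walkers*. Under the multinomial rule on a tree, a typical step falls in a window of about $n/\sqrt r$ factors. Two cuttings therefore agree on about $r^{3/2}/n$ steps, and each agreement adds relative variance of order $1/m$. Heavy-tailed gaps spread step $a$ over about $a$ factors, which leaves $\sum_a1/a\approx\log r$ agreements.

## 4. Conclusion

At distance $r$, walk-stitching lowers the worst-case budget for the diffusion kernel from exponential to $\Theta(r^{3/2})$. For regularized Laplacian kernels the budget of GRFs++ stays exponential. A non-product weighting of the same walks handles both with a nearly linear budget.

These results count sampled walks. They do not give a speed-up over truncating the power series when a sparse $\mathbf W$ is available explicitly. The lower bounds do not cover signed modulation functions or the re-use of walks across factors. For the best rule on trees, a factor $\log^2r$ remains between our upper and lower bounds.

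## A. Appendix

### A.1 Auxiliary lemmas

Let $\mathsf Q$ be the law under which $\omega:i\to j$ has probability $\alpha_{|\omega|}w(\omega)/\mathbf K(i,j)$ and, given $\omega$, the cutting $\mathbf p$ has law $\pi_k$ with $k=|\omega|$. We write $\omega_a$ for the node reached after $a$ steps, and $\mathsf Q[\cdot]$, $\pi_k[\cdot]$ for expectations.

By (2), $Z=\mathsf Q[\prod_s\xi_s(\omega^s)]$. For an event $\mathcal A$, let $Z_{\mathcal A}=\mathsf Q[\mathbf 1_{\mathcal A}\prod_s\xi_s(\omega^s)]$. This variable is nonnegative with mean $\mathsf Q(\mathcal A)$, so
$$\mathrm{err}\le\sqrt{\operatorname{Var}Z_{\mathcal A}}+2\,\mathsf Q(\mathcal A^c).\tag{3}$$

**Lemma A.1.** *(a) There is a constant integer $\kappa\ge1$ such that $\mathsf Q(k>\kappa R)\le e^{-R}$ for all integers $R\ge r$. In particular, $\mathsf Q[k]\le Cr$.*

*(b) For any nodes $v_1,\dots,v_q$,*
$$\mathsf Q\big[\#\{a_1\le\dots\le a_q:\ \omega_{a_u}=v_u\ \forall u\}\big]\le C_0(1-\theta)^{-q}.$$

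*Proof.* (a) We have $\mathbf K(i,j)\ge\alpha_rw_0^r$ and $\mathbf W^k(i,j)\le\rho^k$. By (1), $\mathsf Q(k=r+h)\le C_0(\rho/w_0)^r\theta^h$. Sum over $h>(\kappa-1)R$ and take $\kappa$ large.

(b) Given $(\omega,\mathbf a)$, set $a_0=0$ and let $b_u$ be the first visit to $v_u$ in $[a_{u-1},a_u]$. Delete the $q$ closed walks $\omega[b_u,a_u]$, leaving a walk $\bar\omega:i\to j$. The deletion points are the successive first visits of $\bar\omega$ to $v_1,\dots,v_q$. Hence $\bar\omega$ and the closed walks determine $(\omega,\mathbf a)$. Closed walks of length $h$ at a node have total weight at most $\rho^h$. The expectation is therefore at most
$$\frac1{\mathbf K(i,j)}\sum_{\bar\omega}w(\bar\omega)\sum_{h_1,\dots,h_q\ge0}\alpha_{|\bar\omega|+\sum h_u}\,\rho^{\sum h_u},$$
and (1) gives the claim. ∎

**Lemma A.2.** *For two independent samples $(\omega,\mathbf p),(\omega',\mathbf p')$ from $\mathsf Q$, let $c_s=\operatorname{Cov}(\xi_s(\omega^s),\xi_s(\omega'^s))$, the covariance being over the walkers. If $k$ is bounded on $\mathcal A$, then*
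$$\operatorname{Var}Z_{\mathcal A}=\mathsf Q^{\otimes2}\Big[\mathbf 1_{\mathcal A\times\mathcal A}\Big(\prod_s(1+c_s)-1\Big)\Big].\tag{4}$$
*Moreover, $c_s=0$ unless both pieces are nonempty and have the same root. In that case $c_s=(1/\mathsf P_s(\gamma)-1)/m$ if one piece extends the other piece $\gamma$, and $c_s=-1/m$ otherwise. In particular, $|c_s|\le\Delta^p/(m\tau(p))$ with $p=\min(p_s,p'_s)$.*

*Proof.* Independence of the factors gives (4). Distinct walkers are independent. A single walker traces both pieces exactly when one extends the other and it traces the longer one. ∎

**Lemma A.3.** *Let $\mathcal A_{J,L}$ be the event that $k\le\kappa r$ and that some set of at most $J$ nonempty pieces contains all but at most $L$ steps. Put $X=\Delta\kappa^2r^2B$. There is a constant $c_1>0$ such that, for every rule,*
$$\mathbb E\min(Z,1)\le\mathsf Q(\mathcal A_{J,L}^c)+Ce^{-c_1r}\Delta^L\min\big(X^J,e^{3X^{1/3}}\big).$$

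*Proof.* It suffices to bound $\mathbb P(Z_{\mathcal A_{J,L}}>0)$ by the last term. Let $\mathsf P(\gamma)$ be the probability that a simple random walk without termination follows $\gamma$ from its first node. The Varopoulos–Carne bound (Carne, 1985) states that the $k$-step transition probability from $i$ to $j$ is at most $2\sqrt{\deg j/\deg i}\;e^{-r^2/(2k)}$. Hence
$$\sum_{\omega:i\to j,\ |\omega|\le\kappa r}\mathsf P(\omega)\le Ce^{-c_1r}.$$

Reversing a walk multiplies $\mathsf P$ by a ratio of two degrees, so $\mathbb P(\xi_s(\gamma)>0)\le m\Delta\,\mathsf P(\gamma)$.

Suppose $Z_{\mathcal A_{J,L}}>0$. Then some such $\omega$ has $t\le J$ segments, with no step in common and omitting at most $L$ steps, that are traced in increasing factors. Given $\omega$, there are at most $\binom nt\binom{\kappa r}t^2$ choices of factors, first steps and last steps. Each choice succeeds with probability at most $(m\Delta)^t\Delta^L\mathsf P(\omega)$. The union bound gives $Ce^{-c_1r}\Delta^L\sum_{t\le J}X^t/t!^3$. This last sum is at most $eX^J$ and at most $e^{3X^{1/3}}$. ∎

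### A.2 Proof of Theorem 3.1

Apply Lemma A.3 with $J=n$ and $L=0$. Then $\mathsf Q(\mathcal A_{J,L}^c)\le e^{-r}$. For small $c$, the condition $B\le cr$ gives $3X^{1/3}\le c_1r/2$, and the condition $n\log(Br)\le cr$ gives $n\log X\le c_1r/2$.

For the last claim, take $\mathcal A=\{k\le\kappa r\}$. Lemma A.2 gives $|c_s|\le(\Delta/(1-p_{\rm halt}))^{\kappa r}/m$, where $p_{\rm halt}$ is the halting probability. Now use (3) and (4). ∎

### A.3 Proof of Theorem 3.2

Let $A_s$ be the position along $\omega$ of the root of piece $s$. It equals $p_1+\dots+p_{s-1}$ for odd $s$, and $p_1+\dots+p_s$ for even $s$.

**Part (a).** Let $\mathcal A=\{k\le\kappa R\}$. Put $b(0)=0$ and $b(p)=\sqrt{(\Delta/\eta)^p\,p!}$ for $p\ge1$. Since $b$ is increasing, Lemma A.2 gives
$$|c_s|\le m^{-1}\,b(p_s)\,b(p_s')\,\mathbf 1\{\text{the roots agree}\}.\tag{5}$$

Fix $S=\{s_1<\dots<s_q\}\subseteq\{1,\dots,n\}$ with $q\ge1$. Set $s_0=0$, $s_{q+1}=n+1$, and
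$$x_u=\frac{s_{u+1}-s_u}n,\qquad H(S)=\prod_{u=0}^qx_u^{-1/2},\qquad \Phi_k(\mathbf a)=\pi_k\Big[\prod_{u=1}^qb(p_{s_u})\mathbf 1\{A_{s_u}=a_u\}\Big].$$

*Step 1: bounds on $\Phi_k$.* Let $1\le k\le\kappa R$ and $\mu=k/n\le\kappa$. Then $\sum_pb(p)\mu^p/p!\le C\mu$. The multinomial law satisfies $\pi_k(p_{s_u}=t_u\ \forall u)\le\prod_u\mu^{t_u}/t_u!$, so
$$\sum_{\mathbf a}\Phi_k(\mathbf a)\le(CR/n)^q.\tag{6}$$

Next, view $\mathbf p$ as $n$ independent Poisson$(\mu)$ variables conditioned on having sum $k$. The conditioning event has probability at least $c/\sqrt k$. Once $\mathbf a$ and the $p_{s_u}$ are fixed, the sum over each of the $q+1$ gaps of $S$ is determined. The sum over gap $u$ is Poisson with mean $\mu(nx_u-1)$. It takes any given value with probability at most
$$C\big(1+\mu(nx_u-1)\big)^{-1/2}\le C(kx_u/\kappa)^{-1/2}.$$
Summing over the $p_{s_u}$ gives
$$\max_{\mathbf a}\Phi_k(\mathbf a)\le C\sqrt k\,(C\mu)^q\,(C/\sqrt k)^{q+1}H(S)\le(C\sqrt R/n)^qH(S).\tag{7}$$

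*Step 2: from positions to nodes.* Define
$$\Psi(\mathbf v)=\mathsf Q\Big[\mathbf 1_{\mathcal A}\sum_{\mathbf a:\ \omega_{a_u}=v_u\,\forall u}\Phi_k(\mathbf a)\Big].$$
By (6), $\sum_{\mathbf v}\Psi(\mathbf v)\le(CR/n)^q$. Only nondecreasing $\mathbf a$ contribute, so (7) and Lemma A.1(b) give $\max\Psi\le(C\sqrt R/n)^qH(S)$. Expand the product in (4) over subsets of factors. By (5), the term indexed by $S$ is at most
$$m^{-q}\sum_{\mathbf v}\Psi(\mathbf v)^2\le\Big(\frac{CR^{3/2}}{mn^2}\Big)^qH(S).\tag{8}$$

*Step 3: summing over $S$.* The $x_u$ sum to $1+1/n\le2$. The largest of them is at least $1/(q+1)$ and is determined by the others. Inserting the factor $e^{q(2-\sum x_u)}\ge1$, we obtain
$$\sum_{|S|=q}H(S)\le(q+1)^{3/2}e^{2q}\Big(\sum_{g\ge1}\sqrt{n/g}\;e^{-qg/n}\Big)^q\le\Big(\frac{Cn}{\sqrt q}\Big)^q,\tag{9}$$
because the inner sum is at most $n\sqrt{\pi/q}$. Therefore
$$\operatorname{Var}Z_{\mathcal A}\le\sum_{q\ge1}\Big(\frac{CR^{3/2}}{B\sqrt q}\Big)^q .$$
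If $CR^{3/2}/B\le1/2$, the claim follows from (3) and Lemma A.1(a). Otherwise it follows from $\mathrm{err}\le2$.

**Part (b).** Theorem 3.1 covers $n\le\sqrt r$, so assume $n>\sqrt r$.

*Step 1: reduction to the geodesic.* Let $\omega^*=(v_0,\dots,v_r)$ be the path from $i$ to $j$. Every walk from $i$ to $j$ consists of its $r$ edges and $r+1$ closed walks of even length. Hence $\mathbf W^{r+2h}(i,j)\le w(\omega^*)\binom{r+h}h\rho^{2h}$, and
$$\mathsf Q(\omega\ne\omega^*)\le\sum_{h\ge1}\frac{(\lambda\rho)^{2h}\,r!}{(r+2h)!}\binom{r+h}h\le e^{\lambda^2\rho^2/r}-1.\tag{10}$$
Let $Z^*=\pi_r[\prod_s\xi_s(\omega^{*s})]$. Then $\mathbb E|Z-Z^*|\le2\,\mathsf Q(\omega\neq\omega^*)=O(1/r)$.

*Step 2: typical cuttings.* Let $t=\lceil r/(2n)\rceil$ and $h=\lfloor\min(n,r)/16\rfloor$, and fix $M\ge1$. Call $\mathbf p$ *good* if more than $h$ pieces have length at least $t$, and $|A_s-\pi_r[A_s]|\le M\sqrt r$ for all $s$.

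Pieces shorter than $t$ contain fewer than $r/2$ steps in total. So if the first condition fails, some $h$ boxes receive at least $r/2$ balls. This has probability at most
$$\binom nh2^r(h/n)^{r/2}\le e^h2^r(h/n)^{r/2-h}\le\big(2e^{1/16}16^{-7/16}\big)^r\le(2/3)^r.$$
The partial sums of $\mathbf p$, divided by $r$, are values of the empirical distribution function of $r$ uniform variables. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the second condition fails with probability at most $2e^{-2M^2}$.

*Step 3: a test statistic.* Consider the pairs $(s,a)$ with $0<a<r$ and $|a-\pi_r[A_s]|\le M\sqrt r$. Over all these pairs, let $Y$ count the walkers of factor $s$ that start at $v_a$ and make their first $t$ steps along $\omega^*$, towards $j$ for odd $s$ and towards $i$ for even $s$.

Interior nodes of $\omega^*$ have degree at least two. So $Y$ is a sum of independent indicators, each with mean at most $2^{-t}$, and
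$$\operatorname{Var}Y\le\Sigma:=3M\sqrt r\,B\,2^{-t}.$$
Let $F=\{Y\le\mathbb EY+(h-1)/4\}$. Chebyshev's inequality gives $\mathbb P(F^c)\le16\Sigma/(h-1)^2$.

*Step 4: change of measure.* Let $\mathbb P_{\mathbf p}$ have density $\prod_s\xi_s(\omega^{*s})$ with respect to $\mathbb P$. Under it, for each nonempty piece, one uniformly chosen walker at the root is conditioned to trace that piece.

Given these choices, the walkers remain independent, and no indicator in $Y$ becomes less likely. If $\mathbf p$ is good, at least $h-1$ indicators become certain, since at most two nonempty pieces are rooted at $i$ or $j$. So $Y$ stochastically dominates a variable with mean at least $\mathbb EY+(h-1)/2$ and variance at most $\Sigma$. Hence $\mathbb P_{\mathbf p}(F)\le16\Sigma/(h-1)^2$.

Finally, $\min(n,r)\ge r/(2t)$, so $(h-1)^22^t\ge cr^2$ for large $r$. It follows that
$$\mathbb E\min(Z^*,1)\le\mathbb P(F^c)+\pi_r[\mathbb P_{\mathbf p}(F)]\le\frac{CMB}{r^{3/2}}+2e^{-2M^2}+(2/3)^r.$$
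Let $r\to\infty$ and then $M\to\infty$. ∎

### A.4 Proof of Theorem 3.3

We use the following special case of Theorem 2.3 of Caravenna et al. (2017).

> For each $r$, partition $\mathbb R^2$ into rectangular cells of equal area $v_r$, with diameters tending to zero. Attach to the cells i.i.d. variables $\zeta_x$ of a fixed law with mean $0$ and variance $1$. Consider $\sum_I\chi_r(I)\prod_{x\in I}\zeta_x$, summed over finite sets of cells. Suppose that for each $q$, the step function $v_r^{-q/2}\chi_r$ on $(\mathbb R^2)^q$, set to zero when two points share a cell, converges in $L^2$ to $\chi^{(q)}$. Suppose also that $\lim_{q\to\infty}\limsup_r\sum_{|I|>q}\chi_r(I)^2=0$. Then the sum converges in distribution to $\sum_q\frac1{q!}\int\chi^{(q)}\,d\mathcal W^{\otimes q}$.

By (10), it suffices to treat $Z^*$. We use (6), (7) and (9) with $k=R=r$. Note that $\mu=r/n\to0$.

*Step 1: only first steps matter.* Let $Z'$ be the conditional expectation of $Z^*$ given the first step, if any, of every walker. It is obtained by replacing each nonempty piece with its step at the root. The corresponding covariances $c'_s$ equal $\sigma^2$ for nonempty pieces with the same root, and $0$ otherwise.

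Two pieces of $\omega^*$ in the same factor with the same root are nested. Hence $0\le c'_s\le c_s$, and $c'_s=c_s$ if $p_s\le1$. Therefore
$$\mathbb E(Z^*-Z')^2=\operatorname{Var}Z^*-\operatorname{Var}Z'\le\sum_S\sum_{s\in S}\pi_r^{\otimes2}\Big[\mathbf 1\{p_s\ge2\}\prod_{s'\in S}c_{s'}\Big].$$
The restriction $p_s\ge2$ improves (6) by a factor $C\mu$. So the right side is at most $C\mu\sum_qq(C/\sqrt q)^q$, which tends to $0$.

*Step 2: expansion.* Write $\xi_s(e)=1+\sigma\zeta_{s,a}$, where $e$ is the step of $\omega^*$ whose root in factor $s$ is $v_a$. The $\zeta_{s,a}$ are i.i.d. standardized $\mathrm{Binomial}(m,\tau(1)/D)$ variables. Then
$$Z'=1+\sum_{q\ge1}\sigma^q\sum_{|S|=q}\sum_{\mathbf a}\psi_S(\mathbf a)\prod_u\zeta_{s_u,a_u},\qquad \psi_S(\mathbf a)=\pi_r(p_{s_u}\ge1,\ A_{s_u}=a_u\ \forall u).$$
Since $\psi_S\le\Phi_r$, the squared coefficients of order $q$ sum to at most $(C/\sqrt q)^q$. This verifies the tail condition.

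Give $(s,a)\in\mathbb Z^2$ the cell
$$\Big(\frac{s-1}n,\frac sn\Big]\times\Big[\frac{a-rs/n}{\sqrt r},\frac{a+1-rs/n}{\sqrt r}\Big),$$
of area $v_r=1/(n\sqrt r)$. Unused cells get independent copies of $\zeta$ and zero coefficients. Let $\bar\psi_{\mathbf t}(\mathbf y)$ be the step function $(n/\sqrt r)^q\psi_S(\mathbf a)$. The rescaled coefficient is
$$v_r^{-q/2}\sigma^q\psi_S=(\sigma r^{3/4}/\sqrt n)^q\,\bar\psi,$$
and $\sigma r^{3/4}/\sqrt n\to\beta$. It remains to prove $\bar\psi\to\varrho$ in $L^2$ on $\{0<t_1<\dots<t_q<1\}\times\mathbb R^q$.

*Step 3: convergence of the coefficients.* Fix $\mathbf t,\mathbf y$, and set $t_0=0$, $t_{q+1}=1$, $a_0=0$, $a_{q+1}=r$. In the Poisson representation used for (7), the terms with all $p_{s_u}=1$ contribute
$$\frac{(\mu e^{-\mu})^q}{\mathbb P(\mathrm{Poi}(r)=r)}\prod_{u=0}^q\mathbb P\Big(\mathrm{Poi}\big(r(t_{u+1}-t_u)+o(1)\big)=a_{u+1}-a_u+O(1)\Big).$$
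By Stirling's formula this is asymptotic to $\mu^qr^{-q/2}\varrho_{\mathbf t}(\mathbf y)$. The other terms total $O(\mu^{q+1}r^{-q/2})$. So $\bar\psi\to\varrho$ pointwise.

Next,
$$\int\bar\psi_{\mathbf t}\,d\mathbf y=(n/r)^q\,\pi_r(p_{s_u}\ge1\ \forall u)\le1=\int\varrho_{\mathbf t}\,d\mathbf y.$$
By the lemmas of Fatou and Scheffé, $\|\bar\psi_{\mathbf t}-\varrho_{\mathbf t}\|_1\to0$.

By (7) and $t_{u+1}-t_u\le2x_u$, both $\bar\psi_{\mathbf t}$ and its limit are bounded by $G(\mathbf t)=C^q\prod_{u=0}^q(t_{u+1}-t_u)^{-1/2}$. Hence
$$\|\bar\psi_{\mathbf t}-\varrho_{\mathbf t}\|_2^2\le G(\mathbf t)\,\|\bar\psi_{\mathbf t}-\varrho_{\mathbf t}\|_1\le2G(\mathbf t).$$
The function $G$ is integrable, so dominated convergence completes the proof. ∎

### A.5 Proof of Remark 3.4

Let $\mathcal A$ be the event that $\omega$ is a geodesic. The kernel is a tensor product of $D$ path kernels, so (10) gives $\mathsf Q(\mathcal A^c)\le C/r$.

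Given $\mathcal A$, the numbers of steps of piece $s$ in each coordinate direction are independent Poisson$(1/D)$ variables, conditioned on the $D$ totals. That conditioning event has probability at least $cr^{-D/2}$, and the roots are given by partial sums. The arguments for (6) and (7), with $D$ coordinates, give
$$\sum_{\mathbf v}\Psi(\mathbf v)\le C^q,\qquad\max\Psi\le C^qr^{D/2}\prod_{u=0}^q(s_{u+1}-s_u)^{-D/2}.$$
The largest gap is at least $r/(q+1)$ and is determined by the others. Summing the left side of (8) over $S$ yields
$$\operatorname{Var}Z_{\mathcal A}\le\sum_{q\ge1}\Big(\frac Cm\sum_{g\le r}g^{-D/2}\Big)^q .$$
Conclude from (3), as in Theorem 3.2(a). ∎

### A.6 Proof of Theorem 3.5

**Part (a).** Fix $k\ge1$, and let $x^*$ be the Dirichlet probability of the box that receives the first ball. Then $x^*\sim\mathrm{Beta}(1+d/n,\,d-d/n)$. Its density divided by the $\mathrm{Beta}(1,\lceil d\rceil)$ density is increasing. So $x^*$ stochastically dominates the latter law, whose density is at most $\lceil d\rceil$.

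That box holds $p^*=1+\mathrm{Bin}(k-1,x^*)$ balls. For uniform $x^*$, this number would be uniform on $\{1,\dots,k\}$. Hence $\mathbb P(p^*\le t)\le\lceil d\rceil t/k$. By exchangeability of the balls,
$$\pi_k\Big[\sum_sp_s\mathbf 1\{p_s\le t\}\Big]\le\lceil d\rceil\,t\qquad\text{for every }n.\tag{11}$$

Take $L=c_1r/(4\log\Delta)$ and $J=\lfloor c_1r/(4\log X)\rfloor$. Since $\log X\le C\log(Br)$, the claim is trivial if $J=0$. Otherwise, at most $J$ pieces are longer than $k/J$. By (11), Markov's inequality and Lemma A.1(a),
$$\mathsf Q(\mathcal A_{J,L}^c)\le e^{-r}+\frac{\lceil d\rceil\kappa r}{JL}\le C\,\frac{\log(Br)}r .$$
The other term in Lemma A.3 is at most $Ce^{-c_1r/2}$.

**Part (b).** Here $\pi_k(\mathbf p)=\prod_sf_s(p_s)/\alpha_k$. Rescale so that $f_s(0)=1$, and let $h_s(x)=\sum_pf_s(p)x^p$. Let $N$ be the number of nonempty pieces.

The series $h_s^2-(2h_s-1)=(h_s-1)^2$ has nonnegative coefficients. Therefore
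$$\pi_k[2^N]=\frac{[x^k]\prod_s(2h_s-1)}{\alpha_k}\le\frac{[x^k](1-x)^{-2d}}{[x^k](1-x)^{-d}}\le Ck^d.$$
With $J=\lceil(d+1)\log_2r\rceil$, Markov's inequality gives $\mathsf Q(\mathcal A_{J,0}^c)\le C/r$. The hypothesis gives $J\log X=o(r)$. Lemma A.3 completes the proof. ∎

### A.7 Proof of Theorem 3.6

Unbiasedness holds for every rule. Enlarge $\mathsf Q$ to include the sequence $T$, which is independent of $\omega$, and let $\mathcal A=\{T_k\le n\}$.

*Step 1: the steps usually fit.* If $T_k>n$, then the first $k$ gaps, each truncated at $n+1$, sum to at least $n+1$. A truncated gap has mean $\sum_{g\le n+1}1/g$. By Markov's inequality and Lemma A.1(a),
$$\mathsf Q(\mathcal A^c)\le C\,\frac{r\log n}n.\tag{12}$$

*Step 2: anti-concentration.* Let $\varphi$ be the characteristic function of $\nu$. We have $\nu(1)=1/2$ and $\nu(g+1)\ge1/(6g^2)$. For $|x|\le\pi$,
$$1-|\varphi(x)|^2\ge2\nu(1)\sum_{g\ge1}\nu(g+1)(1-\cos gx)\ge\frac16\Big(\frac{\pi|x|}2-\frac{x^2}4\Big)\ge\frac{|x|}8 .$$
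So $|\varphi(x)|\le e^{-|x|/16}$. Fourier inversion gives
$$\max_y\mathbb P(T_h=y)\le6/h\qquad(h\ge1).\tag{13}$$

*Step 3: the variance.* On $\mathcal A$, every piece has at most one step. Put $\delta=\Delta/(m\tau(1))$. By Lemma A.2, $0\le1+c_s\le1+\delta$, and $c_s\le0$ unless both samples assign the same directed edge to factor $s$. Expanding (4) gives
$$\operatorname{Var}Z_{\mathcal A}\le\sum_{q\ge1}\delta^q\,\mathsf Q^{\otimes2}[N_q].$$
Here $N_q$ counts pairs of strictly increasing $q$-tuples $\mathbf a,\mathbf a'$ of step indices of $\omega,\omega'$ such that $a'_q\le n$ and, for all $u$,
$$\omega_{a_u}=\omega'_{a'_u},\qquad T_{a_u}=T'_{a'_u}.$$

Condition on $\omega,\omega',T$, and set $a'_0=0$. By (13), the equalities involving $T'$ hold with probability at most $\prod_u6/(a'_u-a'_{u-1})$. For fixed $\omega'$ and $\mathbf a'$, Lemma A.1(b) bounds the expected number of $\mathbf a$ satisfying the node equalities by $C_0(1-\theta)^{-q}$. Summing over $\mathbf a'$,
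$$\mathsf Q^{\otimes2}[N_q]\le C_0\Big(\frac{6(1+\log n)}{1-\theta}\Big)^q .$$
Thus $\operatorname{Var}Z_{\mathcal A}\le\sum_{q\ge1}(C\log n/m)^q$. If $C\log n/m\le1/2$, the claim follows from (3) and (12). Otherwise it follows from $\mathrm{err}\le2$. ∎
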